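\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[]{A sharp common variable minimax theorem without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $m$ connected weighted graphs with the same vertices. Coifman, Marshall and Steinerberger showed that the best smoothness a nonconstant function can have on all of them at once equals the largest first nontrivial eigenvalue of a convex combination of their Laplacians, provided that this eigenvalue is always simple. We remove the hypothesis. The two quantities always agree up to a factor $(2+o(1))\log m/\log\log m$, for any number of vertices, and this is sharp, including the constant $2$. For general positive semi-definite matrices a factor of order $\log m$ is unavoidable.
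\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction}
Suppose that graphs $\cG=\{G_1,\ldots,G_m\}$ share a set $V$ of $n$ vertices. A common variable is a function on $V$ whose largest Rayleigh quotient over these graphs is as small as possible. Call this minimax value $s_\cG$. It is bounded below by $\lambda_\cG$, the largest first nontrivial eigenvalue of a convex combination of the Laplacians (see \S\ref{prelim} for the normalization). The first quantity is defined by a nonconvex problem, and the second by a convex one.

The minimax theorem of Coifman, Marshall and Steinerberger \cite[Theorem 1.2]{cms} gives $s_\cG=\lambda_\cG$ if the first nontrivial eigenvalue of \emph{every} convex combination is simple. We determine what remains true without this assumption.

\subsection{Motivating example}\label{triangle}
Take a triangle whose edges have weight $1/3$, and form three graphs by adding weight $M$ to one edge at a time. If the heavy edge is $\{u,v\}$, a mean zero unit vector $\bx$ has Rayleigh quotient $1+M(x_u-x_v)^2$. The three squared differences sum to $3$. The largest is at least the sum of the other two, with equality for $(1,1,-2)/\sqrt6$. Hence $s_\cG=1+3M/2$.

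Every convex combination of the Laplacians has trace $2+2M$, and the uniform combination has the double eigenvalue $1+M$. Hence $\lambda_\cG=1+M$. So equality can fail for three graphs on three vertices.

\subsection{Problem statement}
The example raises two questions.
\begin{itemize}
\item How large can $s_\cG/\lambda_\cG$ be for $m$ graphs on arbitrarily many vertices?
\item Is the answer smaller for graphs than for general quadratic forms?
\end{itemize}

\subsection{Related results}
He, Pados and Kressner \cite{hpk} extend the theorem of \cite{cms} to several orthonormal functions, again assuming a spectral gap for all convex combinations. For $m=2$, Yuan's lemma \cite{yuan} gives $s_\cG=\lambda_\cG$ with no assumption. In general $\lambda_\cG$ is the semi-definite relaxation of $s_\cG$, and the theorem of Nemirovski, Roos and Terlaky \cite{nrt} gives
$$
s_\cG\le 2\log(2m^2)\,\lambda_\cG ;
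$$
see also \cite{syz}. They show that the order $\log m$ is optimal for positive semi-definite forms. To our knowledge, it was also the best known order in terms of $m$ for graphs.

The other closely related work is by Spalding-Jamieson \cite{sj}. He proves that $n$ points in Euclidean space embed into the line with average distortion $O(\sqrt{\log n/\log\log n})$, matching the order of a lower bound of Matou\v{s}ek and Rabinovich \cite{mr}. The quadratic version \cite[\S5]{sj}, combined with Lemma \ref{lemdual} below, gives $s_\cG/\lambda_\cG=O(\log n/\log\log n)$. This bound grows with the number of vertices. We replace $n$ by $\min\{m,n\}$ and find the leading constant.

Our proof does not use these results, but it borrows a known principle: an entropy of size $\log n$ has to be shared among many scales. Versions of it appear in \cite{klmn,cnr,sj} and in the relation between mutual information and estimation error \cite{gsv}. The new steps are Lemmas \ref{lemcover}, \ref{lemlip} and \ref{lemretract}.

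\subsection{Preliminaries}\label{prelim}
We use the notation of \cite{cms}. Each $G_k$ is connected and undirected, with weights $a^k_{uv}\ge0$ and Laplacian $\bL_k$ given by
$$
\bx^\top\bL_k\bx=\sum_{\{u,v\}}a^k_{uv}(x_u-x_v)^2 .
$$
This class includes the bi-stochastic Laplacians used in \cite{cms}. We write $\lambda_1$ for the second smallest eigenvalue and $\boldsymbol\psi_1$ for a corresponding unit eigenvector. Let $X$ be the set of mean zero unit vectors in $\R^n$, and let $T$ be the simplex of probability vectors in $\R^m$. For $\bx\in X$ and $\bt\in T$ put
$$
s_{\bL_k}(\bx)=\frac{\bx^\top\bL_k\bx}{\lambda_1(\bL_k)},
\qquad
\bL_\bt=\sum_{k=1}^m t_k\frac{\bL_k}{\lambda_1(\bL_k)},
$$
and define
$$
s_\cG=\min_{\bx\in X}\max_{1\le k\le m}s_{\bL_k}(\bx),
\qquad
\lambda_\cG=\max_{\bt\in T}\lambda_1(\bL_\bt).
$$
Since $\lambda_1(\bL_\bt)\le\bx^\top\bL_\bt\bx\le\max_k s_{\bL_k}(\bx)$, we have $\lambda_\cG\le s_\cG$. Logarithms are natural, and $B(x,\rho)$ is a closed Euclidean ball.

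\subsection{Main results}
In both theorems, $C$ and $N_0$ are absolute constants.

\begin{theorem}[Minimax theorem without a spectral gap]\label{thm1}
Let $\cG$ be any collection of $m$ connected weighted graphs on $n$ common vertices.
\begin{enumerate}[\rm (i)]
\item If $N\ge N_0$ and $\min\{m,n\}\le N$, then $\lambda_\cG\le s_\cG\le\Gamma(N)\lambda_\cG$, where
$$
\Gamma(N)=\left(2+C\,\frac{\log\log\log N}{\log\log N}\right)\frac{\log N}{\log\log N}.
$$
\item If $\bt^*$ maximizes $\lambda_1(\bL_\bt)$ and $\lambda_1(\bL_{\bt^*})$ has multiplicity $r$, then $s_\cG\le r\lambda_\cG$. If $r=1$, the minimizers defining $s_\cG$ are exactly $\pm\boldsymbol\psi_1(\bL_{\bt^*})$.
\end{enumerate}
\end{theorem}

Part (i) is the main result. Part (ii) is a standard consequence of convex duality. We record it because it recovers \cite[Theorem 1.2]{cms} from simplicity at a single point. The next theorem shows that (i) is optimal.

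\begin{theorem}[Sharpness]\label{thm2}
For every $m\ge N_0$ there is a collection $\cG$ of $m$ connected weighted graphs on at most $m$ vertices such that
$$
s_\cG\ge\left(2-C\,\frac{\log\log\log m}{\log\log m}\right)\frac{\log m}{\log\log m}\,\lambda_\cG .
$$
\end{theorem}

Both theorems are proved in \S\ref{proofs}, using two technical lemmas from \S\ref{technical}. The example in \S\ref{example} shows that (i) fails for general positive semi-definite matrices.

\subsection{Diffusion geometry interpretation}
Let $\mathbf H_\bt^\tau=\exp(-\tau\bL_\bt)$, and let $\mu_1(\mathbf H_\bt^\tau)$ be its second largest eigenvalue. If each of these diffusions has a slowly decaying mode, then one function decays slowly under all of them.

\begin{corollary}
In the setting of Theorem \ref{thm1}(i), there is an $\bx\in X$ such that
$$
\min_{\bt\in T}\bx^\top\mathbf H_\bt^\tau\bx\ge\Big(\min_{\bt\in T}\mu_1(\mathbf H_\bt^\tau)\Big)^{\Gamma(N)}
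\quad\text{for all }\tau>0 .
$$
\end{corollary}

Indeed, if $\bx$ attains $s_\cG$, then Jensen's inequality gives $\bx^\top\mathbf H_\bt^\tau\bx\ge e^{-\tau s_\cG}$, and the minimum on the right equals $e^{-\tau\lambda_\cG}$.

\begin{remark}[Other normalizations]
The proof of Theorem \ref{thm1} works with arbitrary positive numbers in place of the $\lambda_1(\bL_k)$. The graphs in Theorem \ref{thm2} all have the same spectrum. Both theorems therefore hold for the average smoothness normalization of \cite{cms} as well.
\end{remark}

\section{Proof of main results}\label{proofs}

Put $w^k_{uv}=a^k_{uv}/(n\lambda_1(\bL_k)\lambda_\cG)$. For a map $F$ from $V$ to a Hilbert space, define
$$
\cE_k(F)=\sum_{\{u,v\}}w^k_{uv}|F(u)-F(v)|^2,
\qquad
\Var F=\frac1{2n^2}\sum_{u,v\in V}|F(u)-F(v)|^2,
$$
and $\cE(F)=\max_k\cE_k(F)$. Thus $\Var F$ is the variance under the uniform measure on $V$, and
\begin{equation}\label{ratio}
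\frac{s_\cG}{\lambda_\cG}=\min\left\{\frac{\cE(f)}{\Var f}\;:\; f:V\to\R\text{ nonconstant}\right\}.
\end{equation}
Since the weights are nonnegative,
\begin{equation}\label{contract}
\cE(\varphi\circ F)\le\Lambda^2\cE(F)\quad\text{if $\varphi$ is $\Lambda$-Lipschitz.}
\end{equation}
We write
$$
\ell=\log N,\qquad h=\log\ell,\qquad \sigma=h^2/\sqrt\ell,\qquad \rho=h\sigma .
$$
Inequalities involving these parameters are asserted for $N\ge N_0$, and implied constants are absolute. Note that $e^{-h^2/8}$ is eventually smaller than any fixed power of $1/\ell$.

We start from a vector-valued common variable. We then show that either a function oscillating at scale $\sigma$ proves the theorem, or most of the image lies near a set of about $N$ points. In the second case we construct a Lipschitz function with large variance.

\subsection{Vector-valued common variables}
The two lemmas in this subsection are standard.

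\begin{lemma}\label{lemdual}
Let $\bt^*$ and $r$ be as in Theorem \ref{thm1}(ii). There is a map $F:V\to\R^r$ with $\cE(F)\le1$ and $\Var F=1$ whose coordinates lie in the $\lambda_\cG$-eigenspace of $\bL_{\bt^*}$.
\end{lemma}

\begin{proof}
Let $\mathbf Z$ range over the positive semi-definite matrices with $\mathbf Z\mathbf 1=0$ and $\tr\mathbf Z=1$. Then $\min_{\mathbf Z}\tr(\bL_\bt\mathbf Z)=\lambda_1(\bL_\bt)$. The minimax theorem for bilinear functions on compact convex sets gives a $\mathbf Z$ with $\tr(\bL_\bt\mathbf Z)\le\lambda_\cG$ for all $\bt\in T$. Taking $\bt=\bt^*$ shows that the range of $\mathbf Z$ lies in the eigenspace. Write $n\mathbf Z=\sum_{j=1}^r f_jf_j^\top$ with each $f_j$ in that range, and let $F=(f_1,\ldots,f_r)$.
\end{proof}

The next lemma combines random projection \cite{jl,syz} with the use of the norm as a test function, as in \cite[Lemma 4.3]{sj}.

\begin{lemma}\label{lemball}
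Suppose that $\min\{m,n\}\le N$, and let $d=\lfloor\ell h^3\rfloor$. Either $s_\cG\le h^2\lambda_\cG$, or there is a map $F:V\to B(0,1)\subset\R^d$ with $\cE(F)\le1$ and $\Var F\ge1-6/h$.
\end{lemma}

\begin{proof}
Let $F_0$ be the map from Lemma \ref{lemdual}, which has mean zero. For independent standard Gaussian vectors $g_1,\ldots,g_d$, put
$$
F_1(u)=\big(d(1+1/h)\big)^{-1/2}\big(\langle g_i,F_0(u)\rangle\big)_{i=1}^d .
$$
Apply Lemma \ref{lemgauss}(b) with $\varepsilon=1/h$ to the form $g\mapsto\Var\langle g,F_0\rangle$. If $m\le N$, apply it also to the forms $\cE_k(\langle g,F_0\rangle)$. Otherwise $n\le N$, and we apply it to the forms $\langle g,F_0(u)-F_0(v)\rangle^2$. There are at most $N^2$ forms, and each estimate fails with probability at most $2N^{-h/32}<N^{-2}$. So we can arrange that
$$
\cE(F_1)\le1,\qquad 1-2/h\le\Var F_1\le1 .
$$

If $\Var|F_1|\ge h^{-2}$, then $s_\cG\le h^2\lambda_\cG$ by \eqref{ratio} and \eqref{contract}. Otherwise let $F(u)$ be the point of $B(0,1)$ nearest to $F_1(u)$. Then $\cE(F)\le1$ by \eqref{contract}. The mean $c$ of $|F_1|$ is at most $1$, so $|F-F_1|\le\big||F_1|-c\big|$ pointwise. Hence
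$$
\sqrt{\Var F}\ge\sqrt{\Var F_1}-\sqrt{\Var|F_1|}\ge1-3/h . \qedhere
$$
\end{proof}

\subsection{Removing the dependence on the number of vertices}

\begin{lemma}\label{lemcover}
Suppose that $\min\{m,n\}\le N$, and let $F:V\to\R^d$ satisfy $\cE(F)\le1$. Either $s_\cG\le(\ell/h)\lambda_\cG$, or there is a nonempty set $Y\subset\R^d$ such that
\begin{equation}\label{cover}
|Y|\le N\ell^4
\quad\text{and}\quad
\#\{u\in V:\dist(F(u),Y)>5\rho\}\le n/h .
\end{equation}
\end{lemma}

\begin{proof}
If $n\le N$, take $Y=F(V)$. So assume that $m\le N$.

\smallskip
\emph{Step 1: the set $Y$.}
Let $\nu_0$ be the image under $F$ of the uniform probability measure on $V$. For $1\le k\le m$, define a measure $\nu_k$ by placing, for every pair $\{u,v\}$, mass $w^k_{uv}|F(u)-F(v)|^2$ at each of $F(u)$ and $F(v)$. All these measures have total mass at most $2$.

For each $0\le k\le m$, choose a maximal family of disjoint balls of radius $\rho$ that have $\nu_k$-mass greater than $\ell^{-3}$. Let $Y$ consist of all their centers and the origin. Then $|Y|\le2(N+1)\ell^3+1\le N\ell^4$, and by maximality
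\begin{equation}\label{light}
\nu_k(B(x,\rho))\le\ell^{-3}\quad\text{whenever }\dist(x,Y)>2\rho\text{ and }0\le k\le m .
\end{equation}
Suppose that the second condition in \eqref{cover} fails. We show that $s_\cG\le(\ell/h)\lambda_\cG$.

\smallskip
\emph{Step 2: test functions.}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. Define $\kappa(x)\in L^2(\gamma;\R^2)$ by
$$
\kappa(x)(\omega)=\big(\cos(\langle\omega,x\rangle/\sigma),\,\sin(\langle\omega,x\rangle/\sigma)\big).
$$
This is the usual feature map of the Gaussian kernel: $\langle\kappa(x),\kappa(y)\rangle=e^{-|x-y|^2/(2\sigma^2)}$. Its first and second derivatives along a unit vector have norms $1/\sigma$ and $\sqrt3/\sigma^2$. Put
$$
\chi(x)=\min\big\{1,\,(\dist(x,Y)-4\rho)_+/\rho\big\},
\qquad \Theta(x)=\chi(x)\kappa(x).
$$
Then $\Theta$ is $(2/\sigma)$-Lipschitz. For $\xi\in L^2(\gamma;\R^2)$, let $f_\xi(u)=\langle\xi,\Theta(F(u))\rangle$. We claim that
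\begin{equation}\label{opnorm}
\cE_k(f_\xi)\le\frac{33\,|\xi|^2}{\ell\sigma^2}\quad\text{for all $\xi$ and all }1\le k\le m .
\end{equation}

\smallskip
\emph{Step 3: proof of \eqref{opnorm}.}
Let $|\xi|=1$ and $\zeta(x)=\langle\xi,\kappa(x)\rangle$. Suppose that points $p_1,\ldots,p_q$ have mutual distances greater than $\rho/2$ and satisfy $|\zeta(p_i)|>1/\ell$. With suitable signs,
$$
\frac{q^2}{\ell^2}\le\Big|\sum_{i=1}^q\pm\kappa(p_i)\Big|^2\le q+q^2e^{-h^2/8}\le q+\frac{q^2}{2\ell^2},
$$
so $q\le2\ell^2$. Fix a maximal such family. Let $\Omega$ be the union of those balls $B(p_i,\rho)$ for which $\dist(p_i,Y)>2\rho$. By \eqref{light}, $\nu_k(\Omega)\le2/\ell$.

If $x\notin\Omega$, then either $|\zeta|\le1/\ell$ on $B(x,\sigma)$ or $\chi=0$ on $B(x,\sigma)$. Indeed, if the first alternative fails, maximality gives an $i$ with $|x-p_i|\le\sigma+\rho/2\le\rho$. Since $x\notin\Omega$, we have $\dist(p_i,Y)\le2\rho$, so $B(x,\sigma)$ lies within distance $4\rho$ of $Y$.

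We deduce that
\begin{equation}\label{flat}
|\chi(x)\zeta(x)-\chi(y)\zeta(y)|\le\frac{5\,|x-y|}{\sigma\sqrt\ell}\quad\text{for }x,y\notin\Omega .
\end{equation}
The left side is at most $2/\ell$, which settles the case $|x-y|\ge\sigma/\sqrt\ell$. If $0<|x-y|<\sigma/\sqrt\ell$, we may assume that $|\zeta|\le1/\ell$ on $B(x,\sigma)$, since otherwise the left side vanishes. Consider the segment of length $\sigma/\sqrt\ell$ that starts at $x$ and passes through $y$. By the mean value theorem, the derivative of $\zeta$ along it has absolute value at most $2/(\sigma\sqrt\ell)$ at some point. The second derivative is bounded by $\sqrt3/\sigma^2$, so the first is bounded by $4/(\sigma\sqrt\ell)$ on the whole segment. The variation of $\chi$ contributes at most $|x-y|/(\ell\rho)$. This proves \eqref{flat}.

Pairs with an endpoint mapped into $\Omega$ contribute at most $4\sigma^{-2}\nu_k(\Omega)\le8/(\ell\sigma^2)$ to $\cE_k(f_\xi)$. By \eqref{flat}, the remaining pairs contribute at most $25/(\ell\sigma^2)$. This proves \eqref{opnorm}.

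\smallskip
\emph{Step 4: a random test function.}
Let $g$ be a standard Gaussian vector in the span of the vectors $\Theta(F(u))$. The seminorm $g\mapsto\cE_k(f_g)^{1/2}$ has mean at most $\cE_k(\Theta\circ F)^{1/2}\le2/\sigma$. By \eqref{opnorm}, it is $6/(\sigma\sqrt\ell)$-Lipschitz. By Lemma \ref{lemgauss}(a), it exceeds $14/\sigma$ with probability at most $e^{-2\ell}=N^{-2}$. So $\cE(f_g)\le196/\sigma^2$ with probability at least $1-1/N$.

Since \eqref{cover} fails, $\chi=1$ on a set of $\nu_0$-measure greater than $1/h$. Using \eqref{light} with $k=0$, we get
\begin{align*}
\E\Var f_g&=\int\chi^2\,d\nu_0-\iint\chi(x)\chi(y)e^{-|x-y|^2/(2\sigma^2)}\,d\nu_0(y)\,d\nu_0(x)\\
&\ge\frac1h-\ell^{-3}-e^{-h^2/2}\ge\frac1{2h}.
\end{align*}
By Lemma \ref{lemgauss}(c), some $g$ satisfies both $\cE(f_g)\le196/\sigma^2$ and $\Var f_g\ge1/(4h)$. Now \eqref{ratio} gives $s_\cG/\lambda_\cG\le784\,\ell/h^3\le\ell/h$.
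\end{proof}

\subsection{A Lipschitz function with the sharp constant}

\begin{lemma}\label{lemlip}
Let $d\le\ell h^3$. Suppose that $F:V\to B(0,1)\subset\R^d$ has $\Var F\ge1-6/h$ and that a nonempty set $Y$ satisfies \eqref{cover}. Then there is a $\Lambda$-Lipschitz function $\varphi:\R^d\to\R$ with
$$
\Lambda^2=\Big(2+O\Big(\frac{\log h}{h}\Big)\Big)\frac\ell h
\qquad\text{and}\qquad
\Var(\varphi\circ F)\ge1-\frac{21}h .
$$
\end{lemma}

\begin{proof}
\emph{Step 1: a smooth approximation of the identity.}
Set
$$
\beta_0=\frac{h^{12}}{\ell^2},\qquad \beta_1=\frac1{h^2\ell},\qquad \eta=\frac{h^4}{\ell},\qquad \theta=\frac\sigma\eta=\frac{\sqrt\ell}{h^2}.
$$
Then $\log(\beta_1/\beta_0)=h-14\log h$ and $\eta^2d\le h^{11}/\ell$. Also $\log|Y|\le\ell+4h$. Let $\Psi$ be the map given by Lemma \ref{lemretract}, and put $\Phi(x)=\E_z\Psi(x+\eta z)$, where $z$ is a standard Gaussian vector in $\R^d$.

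Let $U=\{u\in V:\dist(F(u),Y)\le5\rho\}$, and fix $x\in F(U)$. Lemma \ref{lemretract} gives
\begin{equation}\label{close}
|\Phi(x)-x|\le2\eta\sqrt d+\big(\beta_1\log|Y|+25\rho^2\big)^{1/2}\le2/h .
\end{equation}
For $y\in B(x,\sigma)$ we have
$$
\E_z\dist(y+\eta z,Y)^2\le(5\rho+\sigma)^2+\eta^2d\le2h^{11}/\ell .
$$
So Lemma \ref{lemretract} and the Cauchy--Schwarz inequality give
\begin{equation}\label{hs}
\E_z\|D\Psi(y+\eta z)\|_\HS\le\Lambda_0:=\left(\frac{2(\ell+4h+2\ell/h)}{h-14\log h}\right)^{1/2}.
\end{equation}
Put $\Lambda=\Lambda_0+4\theta$. Since $\theta\le h^{-3/2}\Lambda_0$, this number has the size stated in the lemma.

\smallskip
\emph{Step 2: a gradient bound on a whole ball.}
Let $g$ be a standard Gaussian vector independent of $z$, and define
$$
\varphi_g(y)=\langle g,\Phi(y)\rangle,
\qquad
Z_g(y)=|D\Psi(y)^\top g|-\|D\Psi(y)\|_\HS .
$$
As a function of $g$, the quantity $Z_g(y)$ is $2$-Lipschitz and has nonpositive mean. By Lemma \ref{lemgauss}(a), $\E_ge^{\theta Z_g(y)}\le e^{2\theta^2}$ for every $y\in\R^d$. Fubini's theorem and Markov's inequality show that
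$$
\E_ze^{\theta Z_g(x+\eta z)}\le e^{3\theta^2}
$$
with probability at least $1-e^{-\theta^2}$ over $g$. Fix such a $g$. For any $y\in B(x,\sigma)$, apply Lemma \ref{lemgauss}(d) with the shift $(y-x)/\eta$, whose norm is at most $\theta$. This gives $\theta\,\E_zZ_g(y+\eta z)\le3\theta^2+\theta^2/2$. Together with \eqref{hs}, we obtain
\begin{equation}\label{grad}
|\nabla\varphi_g(y)|\le\E_z|D\Psi(y+\eta z)^\top g|\le\Lambda\quad\text{for all }y\in B(x,\sigma).
\end{equation}

\smallskip
\emph{Step 3: extension.}
Call $x\in F(U)$ good if \eqref{grad} holds and $|\varphi_g(x)|\le h$. By \eqref{close}, $|\Phi(x)|\le2$. So $x$ fails to be good with probability at most $e^{-\theta^2}+2e^{-h^2/8}\le h^{-2}$.

The function $\varphi_g$ is $\Lambda$-Lipschitz on the good points. For two of them at distance at most $\sigma$, this follows from \eqref{grad}. At larger distances it follows from $2h\le\Lambda\sigma$. McShane's formula
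$$
\varphi(y)=\min_{x\text{ good}}\big(\varphi_g(x)+\Lambda|y-x|\big)
$$
therefore defines a $\Lambda$-Lipschitz function on $\R^d$ that agrees with $\varphi_g$ at the good points. If there are no good points, let $\varphi=0$.

\smallskip
\emph{Step 4: the variance.}
In the sum defining $\Var(\varphi\circ F)$, keep only the pairs of good points. Applying Lemma \ref{lemgauss}(c) to each pair gives
$$
\E_g\Var(\varphi\circ F)\ge\Big(1-\frac{\sqrt6}h\Big)\frac1{2n^2}\sum_{u,v\in U}|\Phi(F(u))-\Phi(F(v))|^2 .
$$
By \eqref{close} and $|F|\le1$, each summand is at least $|F(u)-F(v)|^2-16/h$. At most $2n^2/h$ ordered pairs lie outside $U\times U$, and they contribute at most $4/h$ to $\Var F$. Hence
$$
\E_g\Var(\varphi\circ F)\ge\Big(1-\frac{\sqrt6}h\Big)\Big(\Var F-\frac{12}h\Big)\ge1-\frac{21}h,
$$
and some $g$ gives the required function.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
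\begin{proof}
For (i), we may assume that $s_\cG/\lambda_\cG>\ell/h$, which exceeds $h^2$. Lemma \ref{lemball} then supplies a map $F$, Lemma \ref{lemcover} a set $Y$, and Lemma \ref{lemlip} a function $\varphi$. By \eqref{ratio} and \eqref{contract},
$$
\frac{s_\cG}{\lambda_\cG}\le\frac{\Lambda^2}{1-21/h}=\Big(2+O\Big(\frac{\log h}h\Big)\Big)\frac\ell h .
$$

For (ii), some coordinate $f$ of the map in Lemma \ref{lemdual} has $\Var f\ge1/r$, and $\cE(f)\le1$. So $s_\cG\le r\lambda_\cG$. If $r=1$, every minimizer $\bx$ satisfies $\bx^\top\bL_{\bt^*}\bx\le s_\cG=\lambda_\cG$, and hence $\bx=\pm\boldsymbol\psi_1(\bL_{\bt^*})$. Both signs have the same scores.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Point sets with a gap of this order go back to \cite{mr}. To obtain the constant $2$ we need a careful count of both points and edges, and we use a discretized Gaussian.

\begin{proof}
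\emph{Step 1: the vertices.}
Let $d$ be a large integer, and set
$$
\alpha=1/\log d,\qquad K=2\sqrt{\log\log d},\qquad q=\lceil3\sqrt d/\alpha^4\rceil ,
$$
so that $e^{-K^2/2}=\alpha^2$. The standard Gaussian measure conditioned on $[-K,K]$ has density between $\alpha^2/3$ and $1$. Its variance is $1-O(K\alpha^2)\ge1-\alpha$. Divide $[-K,K]$ into $q$ intervals of equal measure. Their lengths lie between $1/q$ and $\alpha^2/\sqrt d$.

Let $\mu$ be the product measure on $[-K,K]^d$. Products of the intervals partition this cube into $n=q^d$ boxes of equal measure and diameter at most $\alpha^2$. Index them in the natural order by $V=\{1,\ldots,q\}^d$. Let $F(u)$ be the center of box $u$, and let $u(x)$ be the box containing $x$. Since $|x-F(u(x))|\le\alpha^2/2$,
\begin{equation}\label{bigvar}
\Var F\ge\big(\sqrt{(1-\alpha)d}-\alpha^2\big)^2\ge(1-2\alpha)d .
\end{equation}

Let $E$ be the set of pairs of distinct vertices with $|F(u)-F(v)|\le\alpha$. It contains the edges of the grid, so $|E|\ge n$. Since $|F(u)-F(v)|\ge|u-v|/q$, each degree is at most the number of integer points in $B(0,q)$. This is at most the volume of $B(0,2q)$, which is at most $(9q/\sqrt d)^d$. Therefore
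\begin{equation}\label{count}
\log|E|\le d\log q+d\log(9q/\sqrt d)\le\tfrac12d\log d+9d\log\log d .
\end{equation}

\smallskip
\emph{Step 2: scalar functions have small variance.}
We claim that every $f:V\to\R$ satisfies
\begin{equation}\label{smallvar}
\max_{\{u,v\}\in E}|f(u)-f(v)|^2\ge\frac{\alpha^2\Var f}{(1+3\alpha)^2}.
\end{equation}
By homogeneity, it suffices to show that $\sqrt{\Var f}\le1+3\alpha$ when all the differences on the left are at most $\alpha$ in absolute value.

Divide the segment between points $x,y$ of the cube into at most $|x-y|/(\alpha-\alpha^2)+1$ pieces of length at most $\alpha-\alpha^2$. The boxes of consecutive division points coincide or form a pair in $E$. Hence
$$
|f(u(x))-f(u(y))|\le\frac{|x-y|}{1-\alpha}+\alpha .
$$
It follows that $\varphi(x)=\inf_y\big(f(u(y))+|x-y|/(1-\alpha)\big)$ is $(1-\alpha)^{-1}$-Lipschitz and differs from $f(u(x))$ by at most $\alpha$. The Brascamp--Lieb inequality \cite{bl} states, in particular, that a standard Gaussian measure $\mu$ conditioned on a convex body satisfies $\Var_\mu\varphi\le\int|\nabla\varphi|^2d\mu$. So $\sqrt{\Var f}\le(1-\alpha)^{-1}+\alpha\le1+3\alpha$.

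\smallskip
\emph{Step 3: the graphs.}
Let $M=nd^2/\alpha^2$. For $e=\{u,v\}\in E$, let $G_e$ be the complete graph on $V$ with all weights $1/n$ and an additional weight $M$ on $e$, as in \S\ref{triangle}. For $\bx\in X$ we have
$$
\bx^\top\bL_e\bx=1+M(x_u-x_v)^2 ,
$$
so $\lambda_1(\bL_e)=1$. Let $\cG=\{G_e:e\in E\}$. Every $\bx\in X$ has variance $1/n$, so \eqref{smallvar} gives $s_\cG\ge d^2/(1+3\alpha)^2$.

Test $\bL_\bt$ on the centered coordinates of $F$ and add the resulting inequalities. This gives
$$
\lambda_1(\bL_\bt)\,n\Var F\le n\Var F+M\alpha^2\quad\text{for every }\bt\in T.
$$
By \eqref{bigvar}, $\lambda_\cG\le1+d/(1-2\alpha)$. Thus $s_\cG/\lambda_\cG\ge(1-O(\alpha))d$.

Finally, given $m$, let $\ell=\log m$, $h=\log\ell$ and $d=\lfloor2\ell/(h+18\log h)\rfloor$. Then $\log d\le h$, so \eqref{count} gives $n\le|E|\le m$. Repeating graphs until there are exactly $m$ changes neither $s_\cG$ nor $\lambda_\cG$. Since $\alpha=O(1/h)$, the theorem follows.
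\end{proof}

\section{An example that does not come from graphs}\label{example}

The theorem of \cite{cms} and Theorem \ref{thm1}(ii) hold for all positive semi-definite matrices whose kernel consists of the constants. Theorem \ref{thm1}(i) does not, as one expects from the lower bound in \cite{nrt}. Here is a short verification in the present normalization.

Let $d=n-1\ge2$, and let $\mathbf P$ be the orthogonal projection onto the mean zero vectors. Choose a $1/2$-net $\mathbf v_1,\ldots,\mathbf v_m$ of the sphere $X$ with $m\le5^d$, and put
$$
\bL_k=\mathbf P+d\,\mathbf v_k\mathbf v_k^\top .
$$
Then $\lambda_1(\bL_k)=1$. Every $\bL_\bt$ has trace $2d$, so $\lambda_\cG\le2$. Every $\bx\in X$ has $\mathbf v_k^\top\bx\ge7/8$ for some $k$, so $s_\cG\ge49d/64$. The ratio is at least $d/3\ge(\log m)/5$.

\section{Technical lemmas}\label{technical}

\subsection{Gaussian estimates}
The following facts are standard.

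\begin{lemma}\label{lemgauss}
Let $g,g_1,\ldots,g_d$ be independent standard Gaussian vectors in a Euclidean space, and let $Q$ be a positive semi-definite quadratic form.
\begin{enumerate}[\rm (a)]
\item If $\zeta$ is $c$-Lipschitz, then for all $\theta,s>0$,
$$
\E e^{\theta(\zeta(g)-\E\zeta(g))}\le e^{c^2\theta^2/2},
\qquad
\mathbb P\big(\zeta(g)>\E\zeta(g)+s\big)\le e^{-s^2/(2c^2)} .
$$
\item For $0<\varepsilon\le1$,
$$
\mathbb P\Big(\Big|\frac1d\sum_{i=1}^dQ(g_i)-\E Q(g)\Big|>\varepsilon\,\E Q(g)\Big)\le2e^{-d\varepsilon^2/16}.
$$
\item For every event $A$, we have $\E[Q(g)1_A]\ge\big(1-\sqrt{3\,\mathbb P(A^c)}\big)\E Q(g)$.
\item For every bounded measurable $\zeta$ and every vector $w$,
$$
\E\zeta(g+w)\le\log\E e^{\zeta(g)}+|w|^2/2 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Gaussian concentration \cite[Theorems 5.5 and 5.6]{blm}.

For (b) we use \cite[Lemma 1]{lm}. It states that for independent standard normal variables $\xi_j$ and weights $c_j\ge0$, the sum $\sum c_j(\xi_j^2-1)$ exceeds $2\|c\|_2\sqrt s+2\|c\|_\infty s$ in absolute value with probability at most $2e^{-s}$. Normalize $\E Q(g)=1$ and diagonalize $Q$. Then $\|c\|_2^2\le\|c\|_\infty\le1/d$, and we take $s=d\varepsilon^2/16$.

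Part (c) follows from the Cauchy--Schwarz inequality and $\E Q(g)^2\le3(\E Q(g))^2$. For (d), apply Jensen's inequality to the right side of the identity
$$
\E e^{\zeta(g)}=\E e^{\zeta(g+w)-\langle w,g\rangle-|w|^2/2}. \qedhere
$$
\end{proof}

\subsection{An approximate retraction}
The next lemma produces a map that nearly fixes a given finite set and whose Jacobian has small Hilbert--Schmidt norm. It is the source of the constant $2$.

\begin{lemma}\label{lemretract}
Let $Y\subset\R^d$ be finite and nonempty, and let $0<\beta_0<\beta_1$. There is a smooth $2$-Lipschitz map $\Psi:\R^d\to\R^d$ such that, for all $x\in\R^d$,
\begin{align*}
|\Psi(x)-x|^2&\le\beta_1\log|Y|+\dist(x,Y)^2,\\
\|D\Psi(x)\|_\HS^2&\le\frac2{\log(\beta_1/\beta_0)}\left(\log|Y|+\frac{\dist(x,Y)^2}{\beta_0}\right).
\end{align*}
\end{lemma}

\begin{proof}
For a probability vector $p$ on $Y$, let $\bar p\in\R^d$ be its mean and $\mathbf C_p$ its covariance matrix. For $\beta>0$ define
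\begin{equation}\label{free}
W(x,\beta)=\min_p\bigg\{\sum_{y\in Y}p_y\log(|Y|p_y)+\frac1\beta\Big(\frac12\tr\mathbf C_p+|\bar p-x|^2\Big)\bigg\}.
\end{equation}
The entropy term is nonnegative. Testing with a point mass gives
\begin{equation}\label{wbound}
0\le W(x,\beta)\le\log|Y|+\dist(x,Y)^2/\beta .
\end{equation}

The identity
$$
\frac12\tr\mathbf C_p+|\bar p-x|^2=\frac12\sum_{y\in Y}p_y|y-x|^2+\frac12|\bar p-x|^2
$$
shows that the second term in \eqref{free} is convex in $p$. The entropy term has positive definite Hessian in the interior of the simplex, and inward derivative $-\infty$ at its boundary. So the minimizer $p=p(x,\beta)$ is unique and interior. By the implicit function theorem it is smooth in $(x,\beta)$. Let $\Psi_\beta(x)$ be its mean. By \eqref{free} and \eqref{wbound},
\begin{equation}\label{move}
|\Psi_\beta(x)-x|^2\le\beta W(x,\beta)\le\beta\log|Y|+\dist(x,Y)^2 .
\end{equation}

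The Lagrange condition for \eqref{free} reads
$$
p_y\propto\exp\left(\frac{\langle y,z\rangle-|y|^2/2}\beta\right),
\qquad\text{where } z=2x-\Psi_\beta(x).
$$
As a function of $z$, the mean of this distribution has Jacobian $\mathbf A=\mathbf C_p/\beta$. The chain rule gives $D\Psi_\beta=\mathbf A(2\mathbf I-D\Psi_\beta)$, that is,
$$
D\Psi_\beta=2(\mathbf I+\mathbf A)^{-1}\mathbf A .
$$
This matrix is symmetric, with eigenvalues $2a/(1+a)$, where $a\ge0$ runs over the eigenvalues of $\mathbf A$. Since $2a/(1+a)\le\min\{2,\sqrt a\}$, the map $\Psi_\beta$ is $2$-Lipschitz and $\|D\Psi_\beta\|_\HS^2\le\tr\mathbf A$.

Now differentiate \eqref{free} in $\beta$. The minimizer is a critical point, so only the explicit dependence on $\beta$ contributes:
$$
-\frac{\partial W}{\partial\beta}=\frac1{\beta^2}\Big(\frac12\tr\mathbf C_p+|\bar p-x|^2\Big)\ge\frac{\tr\mathbf A}{2\beta}.
$$
Therefore
\begin{equation}\label{telescope}
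\int_{\beta_0}^{\beta_1}\|D\Psi_\beta(x)\|_\HS^2\,\frac{d\beta}\beta\le2\big(W(x,\beta_0)-W(x,\beta_1)\big)\le2W(x,\beta_0).
\end{equation}
Define
$$
\Psi=\frac1{\log(\beta_1/\beta_0)}\int_{\beta_0}^{\beta_1}\Psi_\beta\,\frac{d\beta}\beta .
$$
This is an average of $2$-Lipschitz maps. The two estimates follow from \eqref{wbound}, \eqref{move} and \eqref{telescope} by Jensen's inequality.
\end{proof}

\section{Comments and Remarks}

\subsection{Small collections}
The constant $N_0$ produced by the proof is very large, since we need $\log N>(\log\log N)^{14}$. Theorem \ref{thm1}(i) is thus a statement about growth. For a handful of graphs, part (ii) and the bound of \cite{nrt} remain the relevant estimates. We have not determined the exact worst ratio for each fixed $m$.

\subsection{Summary and discussion}
Theorems \ref{thm1} and \ref{thm2} answer both questions from the introduction. Over all collections of $m$ connected weighted graphs with a common vertex set,
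$$
\sup_\cG\frac{s_\cG}{\lambda_\cG}=(2+o(1))\frac{\log m}{\log\log m}\qquad(m\to\infty).
$$
The gain over general quadratic forms comes from nonnegative edge weights, which allow us to use nonlinear functions of the eigenvectors of $\bL_{\bt^*}$. The extremal graphs in Theorem \ref{thm2} have very uneven weights, and we do not know the answer for unweighted graphs of bounded degree.

\end{document}
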